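\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\title{Rough Linear Costs and Optimal Measures\\ Supported on Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak formulation of an optimal transport or optimal control problem solves the original problem only if an optimal measure is supported on a trajectory. Without twist or convexity assumptions this may fail. For given dimensions, we exhibit one function $W$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that adding $\eps W(t)\cdot x$ to the cost ($\eps W(t)\cdot u$ in control), with any $\eps\ne0$, forces every optimal measure onto a trajectory. It works for all transport problems with an absolutely continuous source on a cube, a compact target and a continuous cost that is uniformly semiconcave in $t$. It also works for all control problems with a compact control set, no state or endpoint constraints, and data of class $C^{1,1}$ in time and state. No $C^{1,1}$ function has either property. On closed manifolds, we deduce that a generic $C^1$ cost has a unique Monge solution for every absolutely continuous source and every target. A generic $C^2$ cost does not, if the target manifold has at least the dimension of the source.
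\end{abstract}

\noindent\emph{Key words:} moment problem; Monge problem; occupation measures; generic existence

\noindent\emph{2020 Mathematics Subject Classification:} 49J15; 49Q22; 49K15; 44A60

\section{Introduction}

The question behind this paper is: \emph{what makes the solution of an optimization problem over measures concentrate on the graph of a function?} In \cite{las}, Lasserre gave conditions on the moments of a measure $d\mu(t,x)$, expressed through Legendre--Fourier coefficients, under which $\mu$ is supported on a trajectory $\{(t,x(t))\}$. They serve to test the solution of a relaxed problem once it has been computed. The test can fail, because the original problem may have no solution.

Here we ask whether success can be guaranteed in advance. We allow only the addition to the cost of a term $\int W(t)\cdot x\,d\mu$, which is a linear functional of the first family of Legendre--Fourier coefficients in \cite{las}. We require that
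\begin{itemize}\itemsep=0pt
\item $W$ be arbitrarily small and as smooth as possible, and
\item $W$ do not depend on the cost, the marginals or the dynamics.
\end{itemize}

\noindent{\bf Motivation.} The two applications are those that motivated \cite{las}.

-- \emph{Optimal transport.} For an absolutely continuous source, optimal plans are induced by maps when $x\mapsto\nabla_tc(t,x)$ is injective; see \cite{gm,villani}. This twist condition fails for every $C^1$ cost on a closed manifold, since $c(\cdot,x_1)-c(\cdot,x_2)$ has a critical point. Its analogues for several marginals are restrictive \cite{pass}. The closest results known to us concern uniqueness of the plan. McCann and Rifford \cite{mr} constructed smooth costs on arbitrary closed manifolds for which the plan between any two densities is unique, and Moameni and Rifford \cite{mor} proved that costs with this uniqueness property are dense among continuous costs. A unique plan need not be induced by a map.

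-- \emph{Optimal control.} The relaxed problem, which can be approximated by semidefinite programs \cite{lhpt}, always has a solution in the setting below. An ordinary optimal control is guaranteed under convexity assumptions or special structure, such as linearity in the state \cite{cesari}. Otherwise, existence can be restored by generic perturbations, using variational principles \cite{el,stegall} or Baire category in spaces of integrands \cite{zas}. In these results the perturbation is chosen after the problem is given.

\medskip
\noindent{\bf Contribution.} Let $v_1,v_2,\ldots$ run cyclically through the standard basis of $\R^m$, and put
\begin{equation}\label{W}
W(t)=\sum_{k\ge1}(k!)^3\,4^{-k!}\cos\big(2^{k!}t_1\big)\,v_k,\qquad t\in[0,1]^d.
\end{equation}
The series converges in $C^{1,\alpha}$ for every $\alpha<1$. Theorem~\ref{main} shows that every nonzero multiple of $W$ forces all optimal measures onto trajectories in two classes of problems:
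\begin{itemize}\itemsep=0pt
\item transport problems with an absolutely continuous source, a compact target and a continuous cost that is uniformly semiconcave in $t$;
\item control problems with a compact control set, no state or endpoint constraints, and data of class $C^{1,1}$ in time and state.
\end{itemize}
For $d=1$, the primitive of almost every Brownian path does the same. The H\"older exponent is sharp, because no $C^{1,1}$ function works. Theorem~\ref{generic} gives the corresponding statements for generic costs. The case of several marginals, including the Coulomb cost, is treated in Section~\ref{general}.

The transport proof is a short argument with second differences of a Kantorovich potential. Semiconcavity of such potentials is a classical tool \cite{gm}. The control proof is harder, because the state and costate are only Lipschitz and their oscillations could cancel those of $W$. We exclude this by a quantitative form of Goh's necessary condition \cite{goh}, which needs no regularity of the optimal control. That one irregular path can regularize a whole class of problems is familiar for differential equations \cite{cg}, but we use no result of that theory.

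\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Let $\Omega=(0,1)^d$ and let $K\subset\R^m$ be compact. For a finite measure $\mu$ on $\overline\Omega\times K$, denote by $\psi(dx|t)$ its conditional probability given $t$, and put
\[
\bar x(t)=\int x\,\psi(dx|t),\qquad
V(\mu)=\int|x-\bar x(t)|^2d\mu=\inf_{q\ \mathrm{continuous}}\int|x-q(t)|^2d\mu .
\]
We say that $\mu$ is \emph{supported on a trajectory} if it is concentrated on the graph of a measurable function of $t$, that is, if $V(\mu)=0$. The last expression shows that $V$ is weakly upper semicontinuous.

For a function $W$ on $\Omega$ and $h\in\R^d$, let
\[
\Delta_hW(t)=W(t+h)+W(t-h)-2W(t)
\]
if $t\pm h\in\Omega$, and $\Delta_hW(t)=0$ otherwise. Put $\sigma(r)=\sup_{|h|\le r}\|\Delta_hW\|_{L^2(\Omega)}$. For $d=1$, the inequality $\sigma(\lambda r)\le(1+\lambda)^2\sigma(r)$ \cite[Chapter~2]{dl} gives
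\begin{equation}\label{doubling}
\sigma(s)/s^2\le4\sigma(h)/h^2,\qquad s\ge h>0 .
\end{equation}

\begin{Definition}\label{rough}
A Lipschitz function $W\colon\overline\Omega\to\R^m$ is \emph{rough} if, for every bounded measurable $a\colon\Omega\to\R^m$ that is not zero a.e., there is a sequence $h_k\to0$ with
\[
\frac{\sigma(|h_k|)}{|h_k|^2}\to\infty
\qquad\text{and}\qquad
\liminf_k\frac1{\sigma(|h_k|)}\int_\Omega|a\cdot\Delta_{h_k}W|\,dt>0 .
\]
It is \emph{strongly rough} if the sequence can be chosen so that also $\sigma(|h_k|)/(|h_k|\log|h_k|)^2\to\infty$.
\end{Definition}

Both properties pass to nonzero multiples of $W$.

On $\R^{2n}$ we use the form $\omega((x,p),(x',p'))=x\cdot p'-p\cdot x'$. For a compact set $Z\subset\R^{2n}$ we write $\omega(Z)=\max_{\alpha,\beta\in Z}\omega(\alpha,\beta)$.

\subsection{Some preliminary results}

\begin{Proposition}\label{examples}
The function \eqref{W} is strongly rough. If $d=1$ and $B$ is a standard Brownian motion in $\R^m$, then $W(t)=\int_0^tB(s)\,ds$ is almost surely strongly rough.
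\end{Proposition}

\begin{proof}
Put $\lambda_k=2^{k!}$, $b_k=(k!)^3\lambda_k^{-2}$ and $h_k=(\pi/\lambda_k,0,\ldots,0)$. For $|h|\le|h_k|$, the terms of \eqref{W} other than the $k$th contribute to $\Delta_hW$ at most
\[
|h_k|^2\sum_{j<k}(j!)^3+4\sum_{j>k}b_j=o(b_k).
\]
Hence $\sigma(|h_k|)\le(4+o(1))b_k$, and $\Delta_{h_k}W=-4b_k\cos(\lambda_kt_1)v_k+o(b_k)$ wherever $t\pm h_k\in\Omega$. Given $a$, choose a basis vector $v$ with $\int|a\cdot v|>0$. Along the indices with $v_k=v$,
\[
b_k^{-1}\int|a\cdot\Delta_{h_k}W|\to\frac8\pi\int|a\cdot v| .
\]
Thus $\sigma(|h_k|)$ is comparable to $b_k$. Finally, $b_k/(|h_k|\log|h_k|)^2$ is comparable to $k!$.

In the Brownian case, $\Delta_sW(t)=\int_0^s(B(t+r)-B(t-r))\,dr$. Minkowski's inequality gives $\mathbb E\sigma(h)\le Ch^{3/2}$. For $h<t<1-h$, the vectors $\Delta_hW(t)$ are centered Gaussian with covariance $\frac23h^3I$, and they are independent at distance greater than $2h$. So, for a step function $a$, the variable $h^{-3/2}\int|a\cdot\Delta_hW|$ has variance $O(h)$, and its mean tends to $\kappa\int|a|$ with $\kappa>0$. By the Borel--Cantelli lemma it converges almost surely along $h=2^{-k}$, for all rational step functions at once. By Fatou's lemma, $h^{-3/2}\sigma(h)$ is almost surely bounded along a subsequence. Along it the convergence extends to all $a\in L^2$, and the claim follows.
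\end{proof}

\begin{Lemma}\label{criterion}
Let $W$ be Lipschitz.
\begin{enumerate}\itemsep=0pt
\item[$(i)$] For $b\in L^2(\Omega;\R^m)$ and $\eps>0$ there is $C_\eps$ such that $|\int b\cdot\Delta_hW|\le\eps\sigma(|h|)+C_\eps|h|^2$ for all $h$.
\item[$(ii)$] Let $W$ be rough and let $\mu$ have an absolutely continuous $t$-marginal. Suppose that
\begin{equation}\label{goal}
\int|(x-\bar x(t))\cdot\Delta_hW(t)|\,d\mu=o(\sigma(|h|))
\end{equation}
along every sequence $h\to0$ with $\sigma(|h|)/|h|^2\to\infty$. Then $\mu$ is supported on a trajectory. If $W$ is strongly rough, it suffices to consider sequences with $\sigma(|h|)/(|h|\log|h|)^2\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), take $b_0\in C_c^\infty(\Omega;\R^m)$ with $\|b-b_0\|_2\le\eps$. Moving the difference onto $b_0$ shows that $\int b_0\cdot\Delta_hW=O(|h|^2)$.

For (ii), let $\rho$ be the density of the marginal and put
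\[
a(t)=\min(\rho(t),1)\int(x_i-\bar x_i(t))(x-\bar x(t))\,\psi(dx|t).
\]
Then $\int|a\cdot\Delta_hW|$ is at most a constant times the left side of \eqref{goal}. Definition~\ref{rough} forces $a=0$. The $i$th component of $a$ now shows that $x_i=\bar x_i(t)$ $\mu$-a.e.
\end{proof}

The next two lemmas are needed only for optimal control. The first says that a path allowed to move $R$ step lengths away from the origin can collect, at each step, a multiple of order $R$ of the area available at that step. No relation between successive steps is assumed.

\begin{Lemma}\label{area}
Let $Z_1,\ldots,Z_l\subset\R^{2n}$ be compact, convex and symmetric sets, contained in the ball of radius $r$ about $0$. For every $R\ge1$ there are $z_j\in Z_j$ whose partial sums $S_j=z_1+\cdots+z_j$, with $S_0=0$, satisfy $|S_j|\le8Rr$ and
\[
\sum_j\omega(S_{j-1},z_j)\ge4^{-n-2}R\sum_j\omega(Z_j)-16R^2r^2 .
\]
\end{Lemma}

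\begin{proof}
Let $\mathcal B$ be the ball of radius $4Rr$ about $0$. We define volume-preserving bijections $T_j$ of $\mathcal B$. If $\omega(Z_j)=0$, let $T_j$ be the identity. Otherwise choose $\alpha,\beta\in\frac12Z_j$ with $\omega(\alpha,\beta)=\omega(Z_j)/4$, and a complement $E$ of their span. Partition $\R^{2n}$ into the two-dimensional tiles
\[
\{P+y_1\alpha+y_2\beta\colon y\in[-R,R)^2\},\qquad P\in2R\mathbb Z\alpha+2R\mathbb Z\beta+E .
\]
A tile has diameter at most $2Rr$. So the tiles contained in $\mathcal B$ cover $\frac12\mathcal B$, and fill a fraction at least $4^{-n}$ of $\mathcal B$. On each such tile let $T_j$ rotate the disc $|y|<R$ by the angle $1/R$. Let $T_j$ fix all other points.

The coordinate $y$ moves by at most $1$, so $T_jY-Y\in Z_j$ for all $Y$. On each disc, $\omega(P,T_jY-Y)$ has mean zero and
\[
\omega(Y-P,T_jY-Y)=|y|^2\sin(1/R)\,\omega(\alpha,\beta).
\]
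The mean of $\omega(Y,T_jY-Y)$ over the tile is therefore $\frac\pi8R^2\sin(1/R)\,\omega(\alpha,\beta)\ge R\,\omega(Z_j)/16$.

Let $Y_0$ be uniform in $\mathcal B$ and $Y_j=T_jY_{j-1}$. Every $Y_j$ is uniform. Hence for some value of $Y_0$, the steps $z_j=Y_j-Y_{j-1}$ satisfy
\[
\sum_j\omega(Y_{j-1},z_j)\ge4^{-n-2}R\sum_j\omega(Z_j).
\]
Replacing $Y_{j-1}$ by $S_{j-1}=Y_{j-1}-Y_0$ changes the left side by $|\omega(Y_0,Y_l)|\le16R^2r^2$.
\end{proof}

\begin{Lemma}\label{zonoid}
Let $\lambda$ be a finite measure, let $\xi$ be a bounded measurable function with values in $\R^{2n}$, and let $Z=\{\int\theta\xi\,d\lambda\colon|\theta|\le1\}$. Then
\[
\iint|\omega(\xi(y),\xi(y'))|\,d\lambda(y)\,d\lambda(y')\le4n^2\omega(Z).
\]
\end{Lemma}

\begin{proof}
The set $Z$ is compact, and $\max_Z\ell=\int|\ell(\xi)|\,d\lambda$ for every linear form $\ell$. In particular, $\xi$ lies a.e.\ in the span of $Z$. Choose in $Z$ a basis of this span with maximal determinant. By Cramer's rule the coordinates of all points of $Z$ lie in $[-1,1]$. So the coordinates of $\xi$ satisfy $\int|\xi_i|\,d\lambda\le1$. Now expand $\omega$ in this basis.
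\end{proof}

\section{Main result}

\emph{The transport problem.} Let $Q\subset\overline\Omega$ be a closed cube. Let $c$ be continuous on $Q\times K$ and, for some $\Lambda$, satisfy
\begin{equation}\label{semiconcave}
c(t+h,x)+c(t-h,x)-2c(t,x)\le\Lambda|h|^2,\qquad t\pm h\in Q,\quad x\in K .
\end{equation}
Given probability measures $\nu\ll dt$ on $Q$ and $\nu'$ on $K$, consider
\begin{equation}\label{OT}
\min\Big\{\int\big(c(t,x)+W(t)\cdot x\big)\,d\mu\colon\ \mu\text{ has marginals }\nu,\nu'\Big\}.
\end{equation}

\emph{The control problem.} Let $d=1$ and let $U\subset\R^m$ be compact and nonempty. Let $f$ and $L$ be defined on $[0,1]\times\R^n\times U$, with values in $\R^n$ and $\R$. We assume that they and their first derivatives in $(t,x)$ are continuous, and that these derivatives are locally Lipschitz in $(t,x)$, uniformly in $u$. We also assume $|f|\le C(1+|x|)$ and $g\in C^{1,1}_{\rm loc}(\R^n)$. A \emph{relaxed control} is a measure $d\mu=\psi(du|t)\,dt$ on $[0,1]\times U$. Consider
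\begin{equation}\label{OC}
\begin{gathered}
\min_\mu\ J(\mu)=\int\big(L(t,x(t),u)+W(t)\cdot u\big)\,d\mu+g(x(1)),\\
\dot x(t)=\int f(t,x(t),u)\,\psi(du|t),\qquad x(0)=x_0 .
\end{gathered}
\end{equation}
The relaxed controls form a weakly compact set on which $J$ is continuous \cite{warga}, so the minimum is attained. Ordinary controls are the relaxed controls supported on a trajectory $\{(t,u(t))\}$.

\begin{Theorem}\label{main}
Under the above assumptions:
\begin{enumerate}\itemsep=0pt
\item[$(a)$] If $W$ is rough, then for all $c$, $\nu$, $\nu'$ problem \eqref{OT} has a unique solution, and it is supported on a trajectory.
\item[$(b)$] If $W$ is strongly rough, then for all $U$, $f$, $L$, $g$, $x_0$ every solution of \eqref{OC} is supported on a trajectory. In particular, an ordinary optimal control exists.
\item[$(c)$] If $W$ is of class $C^{1,1}$, then each of these conclusions fails for some admissible data.
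\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Part $(a)$.} Let $\mu$ be optimal. By Kantorovich duality \cite[Theorem~5.10]{villani} there is a continuous $\chi$ on $K$ such that, for $\mu$-a.e.\ $(t,x)$, the point $x$ attains
\[
\varphi(t)=\min_{x\in K}\big[c(t,x)+W(t)\cdot x-\chi(x)\big].
\]
Where the density of $\nu$ vanishes, define $\psi(\cdot|t)$ as the Dirac measure at a measurably selected minimizer. Then $\psi(\cdot|t)$ is carried by minimizers for Lebesgue-a.e.\ $t\in Q$. If $x$ is a minimizer at $t$ and $t\pm h$ lie in the interior of $Q$, then \eqref{semiconcave} gives
\[
E_h(t,x):=\Lambda|h|^2+x\cdot\Delta_hW(t)-\Delta_h\varphi(t)\ge0 .
\]
The quantity $(x-\bar x)\cdot\Delta_hW$ is the difference between $E_h$ and its conditional mean. Let $\eta\ge0$ be smooth with compact support in the interior of $Q$. For small $h$ we have $\int\eta\,\Delta_h\varphi=O(|h|^2)$, and so
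\[
\iint\eta\,|(x-\bar x)\cdot\Delta_hW|\,\psi(dx|t)\,dt
\le2\iint\eta E_h\,\psi(dx|t)\,dt
=2\int\eta\bar x\cdot\Delta_hW\,dt+O(|h|^2).
\]
By both parts of Lemma~\ref{criterion}, $\psi(\cdot|t)$ is a Dirac measure a.e.\ on $\{\eta>0\}$. As $\eta$ is arbitrary, $\mu$ is supported on a trajectory. The average of two distinct solutions would be a solution without this property, so $\mu$ is unique.

\medskip
\emph{Part $(b)$.} Let $\mu$ be optimal, with state $x$ and mean control $\bar u$. Constants may depend on the data and on $W$ and $\mu$.

\emph{Step 1: the second variation.} Put $H=L+p\cdot f$. Define $p$ by
\[
\dot p=-\int H_x(t,x,p,u)\,\psi(du|t),\qquad p(1)=\nabla g(x(1)).
\]
Put $z=(x,p)$ and $X(t,u)=(H_p,-H_x)(t,z(t),u)$, so that $\dot z=\int X\,\psi(du|t)$. Let
\[
\varphi(t)=\min_{u\in U}\big[H(t,z(t),u)+W(t)\cdot u\big],\qquad
e(t,u)=H(t,z(t),u)+W(t)\cdot u-\varphi(t)\ge0 .
\]
The functions $z$, $X$, $\varphi$, $e$ are bounded and Lipschitz in $t$, uniformly in $u$.

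Let $\mu'$ be another relaxed control, with state $x+y$, and put
\[
\zeta(t)=(\zeta_1,\zeta_2)(t)=\int_{[0,t]\times U}X\,d(\mu'-\mu).
\]
Then $|\frac d{dt}(y-\zeta_1)|\le C|y|$, and Gronwall's lemma gives $\|y\|_\infty\le C\|\zeta\|_\infty$. Substitute $L=H-p\cdot f$ in $J$, integrate $p\cdot\dot y$ by parts, and expand $H$ and $g$ to first order in $y$. This gives
\begin{align*}
J(\mu')-J(\mu)&=\int e\,d(\mu'-\mu)-\int_0^1y\cdot\dot\zeta_2\,dt+O(\|y\|_\infty^2)\\
&=\int e\,d(\mu'-\mu)-\frac12\int_0^1\omega(\zeta,\dot\zeta)\,dt+O(\|\zeta\|_\infty^2).
\end{align*}
The second line follows by integrating $(y-\zeta_1)\cdot\dot\zeta_2$ and $\frac12\zeta_1\cdot\dot\zeta_2$ by parts. Take $\mu'=(1-s)\mu+s\mu''$, with $\mu''$ carried by a measurable selection from $\{e=0\}$, and let $s\downarrow0$. We recover the maximum principle: $e=0$ $\mu$-a.e. Consequently every $\mu'$ satisfies
\begin{equation}\label{second}
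\int_0^1\omega(\zeta,\dot\zeta)\,dt\le2\int e\,d\mu'+C\|\zeta\|_\infty^2 .
\end{equation}

\emph{Step 2: a quantitative Goh condition.} For $0<s\le1/2$ define
\[
D(s)=\int_s^{1-s}\!\!\int\big[e(t+s,u)+e(t-s,u)\big]\psi(du|t)\,dt,\qquad D^*(s)=\sup_{r\le s}D(r).
\]
For an interval $I\subset[0,1]$, let $\psi_I$ and $X_I$ be the averages of $\psi(\cdot|t)$ and $\dot z(t)$ over $I$. Put $\xi_I=X-X_I$ and
\[
A_I=\int_{I\times U}\int_{I\times U}|\omega(\xi_I(t,u),\xi_I(t',u'))|\,d\mu(t,u)\,d\mu(t',u').
\]
We claim that any nonoverlapping intervals $I_1,\ldots,I_l$ of length $\rho\le1/2$ satisfy
\begin{equation}\label{goh}
\sum_jA_{I_j}\le C\big(\rho\sqrt{D^*(\rho)}+\rho^2\big).
\end{equation}

Order the intervals from left to right. Given a measurable $\theta(t,u)$ with $|\theta|\le1$, put $\bar\theta(t)=\int\theta\,\psi(du|t)$. Define a relaxed control $\mu'$ by
\[
\psi'(du|t)=\big(\tfrac12+\tfrac14\theta(t,u)\big)\psi(du|t)+\big(\tfrac12-\tfrac14\bar\theta(t)\big)\psi_{I_j}(du),\qquad t\in I_j,
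\]
and $\psi'=\psi$ elsewhere. Since $e=0$ $\mu$-a.e.,
\[
\int e\,d\mu'\le\frac1\rho\iint_{|t-t'|\le\rho}\int e(t',u)\,\psi(du|t)\,dt\,dt'\le D^*(\rho)+C\rho^2 .
\]
The last term accounts for times $t$ within $\rho$ of $0$ or $1$, where we use $e(t',u)\le C|t-t'|$.

As $X$ is Lipschitz in $t$, we have $\dot\zeta=\dot\zeta^0+O(\rho)$. Here $\zeta^0(0)=0$,
\[
\dot\zeta^0(t)=\int\big(\tfrac14\theta-\tfrac12\big)\xi_{I_j}\,\psi(du|t)\quad\text{on }I_j,
\]
and $\dot\zeta^0=0$ elsewhere. By integration by parts, replacing $\zeta$ by $\zeta^0$ changes the left side of \eqref{second} by $O(\rho\|\zeta^0\|_\infty+\rho^2)$.

Since $\xi_{I_j}$ has mean zero on $I_j\times U$, the increment of $\zeta^0$ over $I_j$ is $z_j=\frac14\int_{I_j\times U}\theta\xi_{I_j}\,d\mu$. As $\theta$ varies, the $z_j$ range independently over compact convex symmetric sets $Z_j$ of radius $O(\rho)$. Lemma~\ref{zonoid} gives $A_{I_j}\le64n^2\omega(Z_j)$. If $S_j$ are the partial sums of the $z_j$, then
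\[
\|\zeta^0\|_\infty\le\max_j|S_j|+C\rho,\qquad
\Big|\int_{I_j}\omega(\zeta^0,\dot\zeta^0)\,dt-\omega(S_{j-1},z_j)\Big|\le A_{I_j}.
\]
Choose the $z_j$ by Lemma~\ref{area} and apply \eqref{second}. With a constant $c_n>0$ we obtain
\[
(c_nR-1)\sum_jA_{I_j}\le2D^*(\rho)+CR^2\rho^2\qquad\text{for all }R\ge1 .
\]
The choice $R=1+2/c_n+\sqrt{D^*(\rho)}/\rho$ proves \eqref{goh}.

We use \eqref{goh} through the quantity $P(s)=\int_0^s\int_s^{1-s}F(t,r)\,dt\,dr$, where
\begin{align*}
F(t,r)={}&\big|\omega\big(\dot z(t)-\dot z(t-r),\,\dot z(t+r)-\dot z(t)\big)\big|\\
&+\int\big|\omega\big(X(t,u)-\dot z(t),\,\dot z(t+r)-\dot z(t-r)\big)\big|\,\psi(du|t).
\end{align*}
Subtracting $X_I$ from $X$ and $\dot z$ leaves $F$ unchanged. After expansion, $F$ is bounded by five conditional means of $|\omega(\xi_I,\xi_I)|$, each taken at two distinct times among $t-r$, $t$, $t+r$. Hence the integral of $F$ over $\{r\le s,\ [t-s,t+s]\subset I\}$ is at most $5A_I$.

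The intervals $[2js,(2j+4)s]\subset[0,1]$ form two nonoverlapping families. Except for a set of $t$ of length $O(s)$, one of these intervals contains $[t-s,t+s]$. Since $F$ is bounded, \eqref{goh} yields
\begin{equation}\label{P}
P(s)\le C\big(s\sqrt{D^*(4s)}+s^2\big),\qquad s\le1/8 .
\end{equation}

\emph{Step 3: second differences.} The function $H$ is $C^{1,1}$ in $(t,z)$, the path $z$ is Lipschitz, and $e=0$ $\mu$-a.e. So for $\mu$-a.e.\ $(t,u)$ with $s<t<1-s$,
\begin{equation}\label{diff}
e(t+s,u)+e(t-s,u)=\omega(X(t,u),\Delta_sz(t))+u\cdot\Delta_sW(t)-\Delta_s\varphi(t)+O(s^2).
\end{equation}
Also $\Delta_sz(t)=\int_0^s(\dot z(t+r)-\dot z(t-r))\,dr$. Subtract from \eqref{diff} its conditional mean, take absolute values and integrate. This gives
\begin{equation}\label{spread}
\int|(u-\bar u)\cdot\Delta_sW|\,d\mu\le2D(s)+P(s)+Cs^2 .
\end{equation}
Next, integrate \eqref{diff} itself. Because $\varphi$ is Lipschitz, $\int_s^{1-s}\Delta_s\varphi=O(s^2)$. Thus
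\begin{equation}\label{D}
D(s)=G(s)+\int\bar u\cdot\Delta_sW\,dt+O(s^2),
\end{equation}
where
\[
G(s)=2\int_0^s\Gamma(r)\,dr,\qquad\Gamma(r)=\int_0^{1-r}\omega(\dot z(t),\dot z(t+r))\,dt .
\]
We have $G(s)-\frac14G(2s)=\int_0^s(2\Gamma(r)-\Gamma(2r))\,dr$. Apply the identity
\[
\omega(a,b)+\omega(b,c)-\omega(a,c)=\omega(b-a,c-b)
\]
to $\dot z(t-r)$, $\dot z(t)$, $\dot z(t+r)$. It shows that
\begin{equation}\label{G}
G(s)\le\tfrac14G(2s)+P(s)+Cs^2,\qquad s\le1/8 .
\end{equation}

\emph{Step 4: conclusion.} Fix $h<1/8$ and put
\[
\ell=\log(1/h),\qquad s_h=\max(s,h),\qquad \Theta=\sup_{0<s\le1/2}D(s)/s_h^2<\infty .
\]
By \eqref{P}, $P(s)\le Cs_h^2(1+\sqrt\Theta)$ for $s\le1/8$. Iterate \eqref{G} until $2^is>1/8$, and use that $G$ is bounded. For all $s\le1/2$ we get
\[
G(s)\le Cs^2+C(1+\sqrt\Theta)\sum_{i\ge0,\ 2^is\le1/8}4^{-i}\max(2^is,h)^2\le C\ell s_h^2(1+\sqrt\Theta).
\]
Indeed, the terms with $2^is<h$ sum to at most $2h^2$, and there are $O(\ell)$ other terms, each equal to $s^2$. By Lemma~\ref{criterion}(i) and \eqref{doubling}, the integral in \eqref{D} is at most $s_h^2(4\eps\sigma(h)/h^2+C_\eps)$. Therefore
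\[
\Theta\le C\ell(1+\sqrt\Theta)+4\eps\sigma(h)/h^2+C_\eps,
\qquad\text{and so}\qquad
\Theta\le C'_\eps\ell^2+8\eps\sigma(h)/h^2 .
\]
Since $\eps$ is arbitrary, $h^2(1+\Theta)=o(\sigma(h))$ along every sequence with $\sigma(h)/(h\log h)^2\to\infty$. At $s=h$ the right side of \eqref{spread} is at most $Ch^2(1+\Theta)$. Lemma~\ref{criterion}(ii) now proves (b).

\medskip
\emph{Part $(c)$.} The cost $c=-W(t)\cdot x$ satisfies \eqref{semiconcave} and makes every plan optimal in \eqref{OT}. For \eqref{OC}, let $w$ be the first component of $W$ and let $\Lambda>\operatorname{Lip}(w')$. Take $n=1$ and
\[
U=\{\pm v_1\},\quad f=u_1,\quad L=\Lambda x^2/2,\quad g(x)=-w(1)x,\quad x_0=w'(0)/\Lambda .
\]
This is a variant of Bolza's classical example. Integration by parts gives $J=\frac\Lambda2\int(x-w'/\Lambda)^2dt+\mathrm{const}$. The only optimal state is $x=w'/\Lambda$. It has $|\dot x|<1$ a.e., so no ordinary control is optimal.
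\end{proof}

\begin{Remark}
For transport the threshold is exact at the level of moduli of continuity. Let $\varpi$ be a concave modulus with $\varpi(r)/r\to\infty$ as $r\to0$. If $\lambda_k$ grows fast enough, then $\sum(k!)^3\lambda_k^{-2}\cos(\lambda_kt_1)v_k$ has a gradient with modulus $\varpi$. It is rough by the proof of Proposition~\ref{examples}. We do not know whether the logarithm required in (b) is necessary.
\end{Remark}

\begin{Example}
Take $f=u$ and $W=-\eps\int_0^tB$, where $B$ is a Brownian motion in $\R^n$. Integrate by parts and absorb the boundary term into $g$. Then almost every path $B$ has the following property. For all $L$, $g$, $U$, $x_0$ as above and all $\eps\ne0$, the problem
\[
\min\Big\{\int_0^1\big[L(t,x,\dot x)+\eps B(t)\cdot x\big]dt+g(x(1))\colon\ x(0)=x_0,\ \dot x\in U\Big\}
\]
has a solution. Neither $L$ nor $U$ has to be convex, and the exceptional set of paths does not depend on the problem.
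\end{Example}

\subsection{A more general case}\label{general}

We now pass to manifolds and generic costs. Let $M$, $N$ be closed smooth manifolds of positive dimension, with $N$ embedded in $\R^m$. Say that $c\in C(M\times N)$ has the \emph{Monge property} if, for all probability measures $\nu\ll\mathrm{vol}$ on $M$ and $\nu'$ on $N$, the optimal plan is unique and supported on a trajectory. For $0\le\alpha<1$, let $\mathcal C^{1,\alpha}$ be the closure of $C^\infty$ in $C^{1,\alpha}$. Thus $\mathcal C^{1,0}=C^1$. On a noncompact domain we use the local norms.

\begin{Theorem}\label{generic}
Let $0\le\alpha<1$.
\begin{enumerate}\itemsep=0pt
\item[$(a)$] The costs with the Monge property form a dense $G_\delta$ subset of $\mathcal C^{1,\alpha}(M\times N)$.
\item[$(b)$] Let $\dim N\ge\dim M$ and $2\le k\le\infty$. For every $c$ in an open dense subset of $C^k(M\times N)$, there are $\nu\ll\mathrm{vol}$ and $\nu'$ for which no optimal plan is supported on a trajectory.
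\item[$(c)$] Fix $U$, $f$, $g$ as in \eqref{OC} and take $W=0$. For $L$ in a dense $G_\delta$ subset of $\mathcal C^{1,\alpha}([0,1]\times\R^n\times\R^m)$, all solutions of \eqref{OC}, for all $x_0$, are ordinary controls.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Restrictions of optimal plans are optimal for their own marginals. Optimality is also stable under uniform convergence of costs and weak convergence of plans \cite[Theorems~4.6 and~5.20]{villani}. Let $\mathcal F_j$ be the set of costs that have an optimal plan $\mu$ with first marginal at most $j\,\mathrm{vol}$ and $V(\mu)\ge1/j$. It is closed, by compactness and upper semicontinuity of $V$. By restriction, and by averaging for uniqueness, the Monge property holds exactly outside $\bigcup_j\mathcal F_j$.

For density, cover $M$ up to a null set by countably many closed coordinate cubes with disjoint interiors. Identify each with $\overline\Omega$. Let $\eta\in C^\infty(\R^d)$ be positive on $\Omega$ and zero elsewhere. With $W$ from \eqref{W} we have $\Delta_h(\eta W)=\eta\Delta_hW+O(|h|^2)$, so $\eta W$ is rough. Put $\widetilde W=\eps_i\eta W$ on the $i$th cube. For small enough $\eps_i>0$, this defines an arbitrarily small element of $\mathcal C^{1,\alpha}(M;\R^m)$. If $c$ is smooth, Theorem~\ref{main}(a) applied on each cube shows that $c+\widetilde W(t)\cdot x$ has the Monge property.

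(b) This is an elementary construction, in the spirit of the examples in \cite{gm2,mr}. Consider the costs for which there are $t_0$ and $x_1\ne x_2$ with
\[
\nabla_tc(t_0,x_1)=\nabla_tc(t_0,x_2)=:q,
\]
and with $x\mapsto\nabla_tc(t_0,x)$ a submersion at $x_1$ and $x_2$. This set is open by the implicit function theorem. To see that it is dense, fix $x_1\ne x_2$ and take a critical point $t_0$ of $c(\cdot,x_1)-c(\cdot,x_2)$. Then add, near each $(t_0,x_i)$, a small term that is bilinear in $t-t_0$ and $x-x_i$.

For such a cost, work in a chart and put $\varphi(t)=q\cdot(t-t_0)-\Lambda|t-t_0|^2$. Take $\Lambda$ so large that all functions $c(\cdot,x)-\varphi$ are strictly convex near $t_0$. On a small closed ball $\mathcal B$ about $t_0$, the equation $\nabla_tc(t,x)=\nabla\varphi(t)$ has continuous solutions $x_1(t)\ne x_2(t)$. Let $T(x)$ be the unique minimizer of $c(\cdot,x)-\varphi$ on $\mathcal B$. Then $T(x_i(t))=t$.

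Let $\nu$ be uniform on $\mathcal B$ and let $d\mu=\frac12(\delta_{x_1(t)}+\delta_{x_2(t)})\,d\nu(t)$. Among plans with these marginals, only $\mu$ satisfies $t=T(x)$ a.e. It is therefore the unique minimizer of $\int(c-\varphi)\,d\mu$, and hence of $\int c\,d\mu$.

(c) The set of $L$ having a solution with $|x_0|\le j$ and $V(\mu)\ge1/j$ is closed. Indeed, $J$ is jointly continuous in $(L,x_0,\mu)$ and $V$ is upper semicontinuous. By Theorem~\ref{main}(b), the complement of the union of these sets contains $L+\eps W(t)\cdot u$ for all smooth $L$ and $\eps\ne0$, with $W$ from \eqref{W}.
\end{proof}

Theorem~\ref{main} also extends in the following ways.

-- \emph{Several marginals.} A solution of a multi-marginal problem is optimal between the law of $t$ and the joint law of the other variables $x=(x_1,\ldots,x_k)$. So Theorems~\ref{main}(a) and~\ref{generic}(a) hold with any number of marginals. Uniqueness again follows by averaging.

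-- \emph{Singular costs.} Let $c$ be Borel and bounded below, and let $W$ be rough. Suppose that a solution $\mu$ of \eqref{OT} has finite cost and is concentrated on an open set where $c$ is $C^2$. Apply Theorem~\ref{main}(a) to its restrictions to the sets $Q'\times K'$ inside that open set, where $Q'$ is a rational cube and $K'$ is the part of $K$ in two closed rational balls. It follows that $\mu$ is supported on a trajectory. This covers the multi-marginal Coulomb cost with compactly supported marginals and finite optimal value.

-- \emph{Fixed endpoints.} Let $W$ be strongly rough, and let $v(y)$ be the minimum of $J$ subject to $x(1)=y$. Given a point $y_0$ reachable by a relaxed control, let $y$ minimize $v+\Lambda|\cdot-y_0|^2$. Every solution with endpoint $y$ solves a problem of the form \eqref{OC}, so it is ordinary. Also $y\to y_0$ as $\Lambda\to\infty$. Thus Theorem~\ref{main}(b) holds for a dense set of reachable endpoints.

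For Lipschitz data and penalties there is a simpler result, with one derivative less. Put
\[
W_0(t)=\sum_{k\ge1}k!\,2^{-k!}\cos\big(2\pi2^{k!}t\big)v_k .
\]
This function is H\"older continuous of every exponent less than $1$.

\begin{Proposition}\label{lip}
Let $J_0$ be a real function on relaxed controls. Suppose that $|J_0(\mu)-J_0(\mu')|\le Ch$ whenever $\mu(I\times\cdot)=\mu'(I\times\cdot)$ for all intervals $I$ of the uniform partition of $[0,1]$ with mesh $h$. Then, for every $\eps>0$, all minimizers of $J_0(\mu)+\eps\int W_0\cdot u\,d\mu$ are ordinary controls.
\end{Proposition}

\begin{proof}
Let $\mu$ be a minimizer. Fix a basis vector $v$, let $k\to\infty$ with $v_k=v$, and put $h=2^{-k!}$. On each interval $I$ of the partition, the function $W_0-k!\,h\cos(2\pi t/h)v$ has oscillation $o(k!\,h)$, uniformly in $I$. Let $\psi_I$ be the average of $\psi(\cdot|t)$ over $I$, and $u_I$ its mean. With a small fixed $\kappa>0$, define the relaxed control
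\[
d\mu'=\big[1-\kappa\cos(2\pi t/h)\,v\cdot(u-u_I)\big]\psi_I(du)\,dt\qquad\text{on }I\times U .
\]
Compare the costs of $\mu$ and $\mu'$ and divide by $\eps k!\,h$. This gives
\[
\frac\kappa2\sum_Ih\operatorname{Var}_{\psi_I}(v\cdot u)\le-\int_0^1\cos(2\pi t/h)\,v\cdot\bar u\,dt+o(1).
\]
The right side tends to $0$ by the Riemann--Lebesgue lemma. The sum on the left is at least $\int|v\cdot(u-\bar u)|^2d\mu$, which must therefore vanish.
\end{proof}

By Gronwall's lemma, the hypothesis holds for the cost in \eqref{OC} with $W=0$ when $f$, $L$, $g$ are only locally Lipschitz in $(t,x)$, uniformly in $u$. One may also add any Lipschitz function of $x(\cdot)\in C([0,1])$. Hence the proposition covers state and endpoint constraints whenever the perturbed problem admits an exact penalty of this kind. No Lipschitz function can replace $W_0$. To see this, take $U=\{\pm v_1\}$, $\dot x=u_1$, $x_0=0$ and $J_0=\Lambda\|x\|_\infty$ with $\Lambda$ large. The only optimal state is then $x=0$.

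\subsection{Discussion}

The question left at the end of \cite{las} concerns tests that use only finitely many approximate moments. Let $d=1$, let the $t$-marginal be Lebesgue measure, and let $\mathcal L_j$ be the orthonormal shifted Legendre polynomials. Put
\[
\hat x(j)=\int\mathcal L_j(t)\,x\,d\mu,\qquad
V_k(\mu)=\int|x|^2d\mu-\sum_{j\le k}|\hat x(j)|^2=\int\Big|x-\sum_{j\le k}\hat x(j)\mathcal L_j(t)\Big|^2d\mu .
\]
This is a continuous function of finitely many moments, and it decreases to $V(\mu)$ by Parseval's identity. A small value certifies that $\mu$ is close to an explicit trajectory.

Our results show that this test can be made to succeed within polynomial problems. Let $W$ be rough, let $W_k$ be polynomials converging uniformly to $W$, and let $\mathcal K$ be a uniformly compact family of costs satisfying \eqref{semiconcave} on $[0,1]\times K$. Then $\sup V_k(\mu)\to0$, where the supremum is over all optimal plans for $c+W_k\cdot x$, all $c\in\mathcal K$ and all targets on $K$. Otherwise a subsequence of such plans would converge to a solution of \eqref{OT} with $V_j(\mu)\ge\delta>0$ for every $j$, contradicting Theorem~\ref{main}(a). For strongly rough $W$ the same argument applies to \eqref{OC}, uniformly for $x_0$ in a compact set.

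This compactness argument gives no rate, and an effective bound on $k$ would be useful for the relaxations of \cite{lhpt}. It also remains open whether Theorem~\ref{main}(b) holds at every fixed endpoint under a controllability assumption.

\end{document}
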